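# Variance Reduction by Larger Learning Rates Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

When the components of a finite sum have no common minimizer, stochastic gradient descent (SGD) is run with vanishing learning rates and converges only polynomially fast. The standard remedy is to store gradients or a reference point. We show that large learning rates can replace this storage, provided one component is a quadratic of known curvature. An $\ell_2$ penalty qualifies, and so does one ridge-regression sample of known norm.

On every strongly convex sum of quadratics with such a component, vanilla SGD with a predetermined order and predetermined positive learning rates reaches accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ passes, where $\kappa$ is the condition number. For nonconvex components with Lipschitz Hessians, it approaches a strong minimizer faster than any power of the number of steps $T$.

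We also prove that large learning rates and some curvature information are both needed. On a two-dimensional ridge problem with parameter $\mu$, every schedule bounded by $1/(12\mu)$ takes $\Omega(1/\epsilon)$ steps, whereas one bounded by $6/\mu$ takes $O(\log^2(1/\epsilon))$. Without known curvature, no predetermined schedule beats the rate $1/T$. All results are in exact arithmetic.

## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

Vanilla SGD keeps a single vector and updates it with one component at a time:

$$x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1}),\qquad \eta_t>0.\tag{2}$$

We allow the indices to be prescribed, as in incremental gradient descent. A list of pairs $(i_t,\eta_t)$ is a *schedule*.

The paper *Training by Vanilla SGD with Larger Learning Rates*, called the source paper below, questions two beliefs: that accurate solutions require small learning rates, and that vanilla SGD cannot keep up with its modern variants. Its convergence theory requires *interpolation*, meaning $\nabla f_i(x^*)=0$ for every $i$. It also proves that interpolation is necessary for a constant learning rate under random sampling.

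However, the $\ell_2$ penalty used in that paper generally destroys interpolation. This happens even in its case study, ridge regression, where

$$f_i(x)=\tfrac12(a_i^\top x-b_i)^2+\tfrac\mu2\|x\|^2.\tag{3}$$

Without interpolation, variance-reduced methods are exponentially faster than the usual forms of (2). We ask whether larger learning rates can close that gap.

Our contributions are the following.

- **Linear convergence without interpolation.** For ridge regression, and more generally for quadratic sums with one component of known curvature, an explicit schedule attains the accelerated rate of full-batch Chebyshev iteration (Theorem 5).
- **Nonconvex functions.** With bounded learning rates, vanilla SGD can reproduce the output of any fixed-coefficient first-order method (Theorem 3). It can also locate a strong minimizer in $\exp(O((\log\log(1/\epsilon))^2))$ steps (Theorem 4).
- **Necessity.** Small learning rates cannot beat $1/T$, even when chosen with full knowledge of the problem (Theorem 1). Predetermined learning rates of any size cannot beat it when only bounds on the curvatures are known (Theorem 2).

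For ridge regression with one known row norm, the results give this picture.

| Largest learning rate | Steps to accuracy $\epsilon$ |
|---|---|
| $1/(12\mu)$ | $\Omega(1/\epsilon)$ on a fixed instance, for every schedule |
| $6/\mu$ | $O\big((N+\log(\kappa/\epsilon))\sqrt\kappa\log(1/\epsilon)\big)$ on every instance |
| unrestricted | $O\big(N\sqrt\kappa\log(1/\epsilon)\big)$ on every instance |

## 2 Related Work

For fixed $N$, incremental gradient descent with decaying learning rates approaches the minimizer of a smooth strongly convex sum at rate $O(1/T)$ in distance (Gürbüzbalaban et al., 2019). Lower bounds of this order for constant learning rates appear in Safran & Shamir (2020) and, for arbitrary permutations, in Cha et al. (2023). Rajput et al. (2022) obtain exponential convergence in one dimension with permutations tailored to the instance, and show that this fails in higher dimensions. Recent guarantees for reshuffling allow learning rates of order $1/L$, but remain polynomial without interpolation (Liu, 2026).

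Standard linearly convergent methods keep additional vectors. Examples are SVRG (Johnson & Zhang, 2013), SAGA (Defazio et al., 2014) and the cyclic method of Mokhtari et al. (2016). For inconsistent linear systems, the classical options are vanishing relaxation (Censor et al., 1983) or an auxiliary iteration (Zouzias & Freris, 2013).

Long steps can replace momentum in deterministic gradient descent (Young, 1953; Altschuler & Parrilo, 2023). Stochastic versions of these schedules retain a variance term (Bai et al., 2025; Bai & Zhou, 2026). We use long steps to remove the error caused by disagreement between components.

Our constructions borrow several ideas. The schedule of Section 5.1 has the form of Halpern's (1967) anchored iteration, with coefficients outside $[0,1]$. It evaluates the Chebyshev semi-iterative polynomial (Golub & Varga, 1961) by Horner's rule. Section 4.2 uses the compute-and-uncompute pattern of Bennett (1973). The lower bounds are similar in spirit to the order barrier for positive splitting methods (Sheng, 1989).

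## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $H_i(x)$, $H(x)$ for the Hessians of $f_i$, $f$. A *pass with rate $s$* takes one step on each of $f_1,\dots,f_N$, in this order, with learning rate $s/N$.

Let $\mathcal T_k$ and $\mathcal U_k$ be the Chebyshev polynomials of the first and second kind. For $0<a<L$, put

$$R_{k,a}(h)=\frac{\mathcal T_k\big(\frac{L+a-2h}{L-a}\big)}{\mathcal T_k\big(\frac{L+a}{L-a}\big)}=\prod_{m=1}^k\Big(1-\frac h{h_m}\Big),\qquad h_m\in[a,L].\tag{4}$$

The denominator is at least $q_a^{-k}/2$, where $q_a=\frac{\sqrt{L/a}-1}{\sqrt{L/a}+1}\le e^{-2\sqrt{a/L}}$. Hence $|R_{k,a}|\le2q_a^k$ on $[a,L]$.

### 3.2 Assumptions

The upper bounds use the following assumptions.

**(A.1)** Each $\nabla f_i$ is $L$-Lipschitz.

**(A.2)** The first component is an *anchor*. This means that $f_1(x)=\text{const}+\frac12(x-z)^\top H_1(x-z)$, where the eigenvalues of $H_1$ belong to a known set $\{\nu_1,\nu_2\}$ with $0<\nu_1\le\nu_2\le L$. Moreover, $\frac1N\sum_i\|\nabla f_i(z)\|\le G$.

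**(A.3)** Each $H_i$ is $M$-Lipschitz, and $x^*$ is a strong minimizer: $\nabla f(x^*)=0$ and $H(x^*)\succeq\mu I$.

We set $\kappa=L/\mu$ and enlarge $L$, if necessary, so that $\kappa\ge2$.

**Remark 1.** Neither $z$ nor the eigenvectors of $H_1$ need be known. An $\ell_2$ penalty treated as its own component is an anchor with $\nu_1=\nu_2$. In (3), the first sample is already an anchor, with $\nu_1=\mu$ and $\nu_2=\mu+\|a_1\|^2$.

**Definition 1.** A schedule is *predetermined* for a class of problems if the same schedule is used for every problem in the class, in every dimension and from every starting point. It is *capped* if all its learning rates are at most $6/\nu_1$.

Problems in a class share $N$ and the constants in the assumptions.

## 4 Results for Nonconvex Functions

We first give two obstructions, which already occur for convex quadratics. We then show how an anchor and large learning rates overcome them. Proofs are in Appendix A.1.

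### 4.1 Necessary Conditions

**Theorem 1 (large learning rates are necessary).** Consider (3) with two samples $a_\pm=\sqrt\mu\,(\pm1,3)$ and $b_\pm=10\sqrt\mu$, started at $x_0=(1,3)$. For every index sequence and all learning rates $0<\eta_t\le1/(12\mu)$,

$$\|x_T-x^*\|\ge\frac1{500(T+1)}\qquad\text{for all }T.$$

The bound holds along every trajectory, so it covers random and adaptive choices. Here $L=11\mu$, and the permitted range extends almost to the customary value $1/L$.

**Theorem 2 (curvature information is necessary).** Let $N$ be divisible by three, and fix any positive $\eta_1,\dots,\eta_T$. There are three quadratic problems on $\mathbb R^3$, each with

$$0\preceq H_i\preceq12I,\quad H\succeq I,\quad\|\nabla f_i(x^*)\|\le12,\quad\|x_0-x^*\|=1,$$

such that every index sequence gives $\|x_T-x^*\|\ge1/(10240\,T)$ on at least one of them.

If the indices are drawn at random independently of the problem, one of the three problems therefore has this error with probability at least $1/3$.

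### 4.2 Sufficient Condition

Steps on the anchor can produce the dilations $S_\theta(x)=z+\theta(x-z)$.

**Lemma 1.** Assume (A.2). For $\theta\le0$, the map $S_\theta$ equals two steps on $f_1$ with positive learning rates at most $2(1-\theta)/\nu_1$. For every real $\theta$, it equals a capped schedule of at most $2\log_2\max(1,|\theta|)+4$ steps. These learning rates depend only on $\theta,\nu_1,\nu_2$.

Tiny steps on different components add up almost exactly, but make almost no progress. A dilation magnifies their effect without increasing their relative error.

**Definition 2.** A *linear method* computes $y_0=z$ and

$$y_k=z+\sum_{j<k}c_{kj}\nabla f_{i_j}(y_j),\qquad k=1,\dots,m,$$

with fixed indices and real coefficients. Its output is $y_m$.

Full gradient descent and Nesterov's method are linear methods. So are SGD with momentum, SVRG and SAGA once their random choices have been drawn.

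**Theorem 3.** Fix a class satisfying (A.1)–(A.2) and a linear method. There is a constant $C$ such that, for every $\epsilon\in(0,1)$, a predetermined capped schedule of at most $C\log(2/\epsilon)$ steps ends within $\epsilon$ of that method's output.

The constant in our construction grows at least exponentially with $m$, so imitating a linearly convergent method is too expensive. We instead implement an inexact Newton method, which needs only $O(\log\log(1/\epsilon))$ stages.

**Theorem 4.** Fix a class satisfying (A.1)–(A.3). Suppose that one linear method ends within $\mu/(8M)$ of $x^*$ on every problem in the class. There is a constant $C$ such that, for every $0<\epsilon\le1/16$, a predetermined capped schedule achieves $\|x_T-x^*\|\le\epsilon$ with

$$T\le\exp\big(C(\log\log(1/\epsilon))^2\big).$$

The constant depends on the class parameters and the linear method, but not on the dimension.

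**Remark 2.** If $f$ is $\mu$-strongly convex, full gradient descent supplies the required linear method, because $\|z-x^*\|\le G/\mu$. The components may be nonconvex. Theorem 4 applies, for example, to logistic regression with bounded features and the $\ell_2$ penalty as one component.

## 5 Case Studies on Large Learning Rates

For quadratics the convergence is linear and the schedules are explicit. Proofs are in Appendix A.2.

### 5.1 Ridge Regression and Other Quadratic Sums

Suppose all components are quadratic and $H\succeq\mu I$. Fix an even $k\ge2$, and put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s=\frac{q^k}{8\kappa k^2L},\qquad R=R_{k,\mu}.$$

Define

$$\beta(\omega)=\frac{1-R((1-\omega)/s)}{1-\omega}=\sum_{j=0}^{k-1}\beta_j\omega^j,\tag{5}$$

and set $\theta_k=\beta_0$ and $\theta_{k-j}=\beta_j/\beta_{j-1}$ for $1\le j<k$. The proof shows that every $\theta_j$ is well defined and negative.

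**Schedule.** Apply $S_0$. Then, for $j=1,\dots,k$, make one pass with rate $s$ and apply $S_{\theta_j}$.

**Theorem 5 (main result).** Let the components be quadratic, not necessarily convex. Assume (A.1), (A.2) and $H\succeq\mu I$. The schedule above consists of $T=k(N+2)+2$ steps of vanilla SGD with positive learning rates, which depend only on $k,N,\mu,L,\nu_1,\nu_2$. From every starting point,

$$\|x_T-x^*\|\le\frac{7G}\mu\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k.$$

Moreover, for $0<\epsilon\le1/2$, a predetermined capped schedule achieves error at most $\epsilon G/\mu$ in

$$O\big((N+\log(\kappa/\epsilon))\sqrt\kappa\log(1/\epsilon)\big)$$

steps, with an absolute implied constant.

At high accuracy, the order $N\sqrt\kappa\log(1/\epsilon)$ matches the lower bound for deterministic incremental methods with unlimited memory on smooth strongly convex sums (Woodworth & Srebro, 2016). Randomized variance-reduced methods can have a better joint dependence on $N$ and $\kappa$.

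### 5.2 Inconsistent Least Squares

A second construction needs no regularizer and much less magnification, but uses more curvature information. Let $f_i(x)=\frac12(a_i^\top x-b_i)^2$ with $H\succ0$. For a nonzero row, put $h_i=a_i^\top Ha_i/\|a_i\|^2$. A *block* for this row consists of:

1. a step on $f_i$ with learning rate $1/\|a_i\|^2$;
2. a pass with rate $s$;
3. two steps on $f_i$, with learning rates $2/\|a_i\|^2$ and $\big(1+\frac1{sh_i}\big)/\|a_i\|^2$.

A *sweep* runs one block for each row in a fixed list that spans $\mathbb R^d$. Write $\|e\|_H^2=e^\top He$.

**Theorem 6.** There are $\rho<1$ and $C$, depending only on the data and the list, such that for $0<s\le1$ a sweep $x\mapsto x^+$ satisfies

$$\|x^+-x^*\|_H\le(\rho+Cs)\|x-x^*\|_H+Cs.$$

If $s$ decreases geometrically between sweeps, all iterates are bounded and the sweep endpoints converge linearly to $x^*$.

For fixed small $s$, the error floor is thus $O(1/\eta_{\max})$, where $\eta_{\max}$ is the largest learning rate. The contraction per sweep does not deteriorate as this floor is lowered. If ridge regression is written as least squares with $d$ extra coordinate rows, those rows can serve as the list. The required $h_i$ are then the diagonal entries of $H$.

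## 6 Discussion

These theorems concern iteration (2) in exact arithmetic and make no claim about practical training. The last dilation in Theorem 5 can be of order $(s\mu)^{-k}$. Offsetting that magnification calls for roughly $k\log(\kappa/\epsilon)$ bits in the iterates and in the anchor curvatures. The blocks of Theorem 6 magnify by only $O(1/s)$.

The guarantees apply at prescribed times and under a prescribed order. They are therefore consistent with the source paper's necessity theorem, which concerns the whole sequence of iterates under random sampling and a constant learning rate.

## 7 Conclusion

Given one component of known curvature, large learning rates remove the polynomial barrier for vanilla SGD without interpolation. On quadratics they give an accelerated linear rate. Small learning rates cannot do so, even on one fixed ridge problem.

We have not determined the exact threshold between $1/(12\mu)$ and $6/\mu$. It also remains open whether Theorem 4 can be improved to linear convergence.

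## A Appendix

### A.1 Proofs for Section 4

**Proof of Theorem 1.** Rescale the losses and learning rates so that $\mu=1$. Write $x=(u,3+v)$. For $\sigma=\pm1$, the component gradient is

$$(g_1,g_2)=\big(2u+\sigma(3v-1),\ 3\sigma u+10v\big),\tag{6}$$

so $x^*=(0,3)$. Set

$$Q=u^2+\tfrac23v-v^2,\qquad D=6u^2+10v^2.$$

Direct expansion gives $2ug_1+(\frac23-2v)g_2=10Q-D$. One step therefore changes $Q$ to

$$Q^+=(1-10\eta)Q+\eta D+\eta^2(g_1^2-g_2^2).$$

Cauchy–Schwarz gives $g_2^2\le(\frac96+\frac{100}{10})D=\frac{23}2D$. It also gives

$$1=(2\sigma u+3v-\sigma g_1)^2\le\big(\tfrac43+\tfrac95+1\big)\big(\tfrac12D+g_1^2\big)\le5\big(\tfrac12D+g_1^2\big).$$

For $\eta\le1/12$ we have $\eta D\ge12\eta^2D$, and hence

$$Q^+\ge(1-10\eta)Q+\eta^2/5.\tag{7}$$

Let $m_t=1/(250(t+1))$. Initially $Q_0=1\ge m_0$. If $Q_t\ge m_t$, then (7) and $1-10\eta>0$ give

$$Q_{t+1}\ge m_t-10\eta m_t+\eta^2/5\ge m_t-125m_t^2\ge m_{t+1}.$$

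Finally, $Q\le2\|(u,v)\|$ whenever $\|(u,v)\|\le1$. This proves the bound. ∎

**Proof of Theorem 2.** Let $t_0$ be the last time with $\eta_{t_0}>1/12$, and put $\lambda=1/\eta_{t_0}<12$. If there is no such time, put $t_0=\lambda=0$. With $(g_1,g_2)$ from (6), define three quadratics in $(u,v,w)$ by

$$\nabla F_\sigma=(g_1,\ g_2,\ 10w+\lambda/2)\quad(\sigma=\pm1),$$
$$\nabla F_0=(\lambda u/2,\ \lambda v,\ \lambda(w-1)).$$

Split the indices into three equal groups. The three problems assign $F_0,F_+,F_-$ to these groups in the three cyclic ways. Take $x_0=(0,0,1)$.

The minimizer is zero. The Hessians of $F_\pm$ have eigenvalues $1,10,11$, and $H=\frac13\operatorname{diag}(4+\lambda/2,\,20+\lambda,\,20+\lambda)$. Thus the stated bounds on the problems hold.

Given an index sequence, choose the problem in which step $t_0$ uses $F_0$, or any problem if $t_0=0$. At time $t_0$ we have $v=0$ and $w=1$, whatever happened earlier. So $Q\ge0$ and $W:=1-w=0$ at that time.

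All later learning rates are at most $1/12$. A step on $F_\pm$ satisfies (7) and

$$W^+\le(1-10\eta)W+16\eta.$$

A step on $F_0$ satisfies $W^+=(1-\eta\lambda)W$. It also satisfies $Q^+\ge(1-\eta\lambda)Q$, because $(1-a/2)^2\ge1-a\ge(1-a)^2$ for $a\in[0,1]$.

The recursions for $Q$ and $W$ have the same multipliers. Let $P_t\in[0,1]$ be their product after time $t$. Summing over the steps $t>t_0$ that use $F_\pm$, we get

$$W_T\le16\sum_t\eta_tP_t,\qquad Q_T\ge\frac15\sum_t\eta_t^2P_t\ge\frac1{5T}\Big(\sum_t\eta_tP_t\Big)^2.$$

Either $w_T\ge1/2$, or $\sum_t\eta_tP_t\ge1/32$ and $Q_T\ge1/(5120\,T)$. Both cases give the claim. ∎

**Proof of Lemma 1.** For $\theta\le0$, let

$$P(h)=\theta+(1-\theta)(1-h/\nu_1)(1-h/\nu_2).$$

Its leading coefficient is positive and $P(\nu_1)\le0$, so its roots are real. Their sum and product are positive, and $P(0)=1$. Thus $P(h)=(1-\eta'h)(1-\eta''h)$ with $\eta',\eta''>0$ and

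$$\eta'+\eta''=(1-\theta)(1/\nu_1+1/\nu_2).$$

These two steps multiply $x-z$ by $P(H_1)=\theta I$. They are capped when $-2\le\theta\le0$.

For arbitrary $\theta\ne0$, take the least positive integer $m\ge\log_2|\theta|$ with $(-1)^m=\operatorname{sign}\theta$. Apply the dilation with factor $-|\theta|^{1/m}$ a total of $m$ times. ∎

**Executing maps by schedules.** Iteration (2) commutes with shifts of the origin, so assume $z=0$. Write $\tau_y(x)=x+y$ and $E_{i,\eta}(x)=x-\eta\nabla f_i(x)$.

Maps and vectors below may depend on the problem, but schedules and scalar coefficients may not. Constants $C,C_0$ may depend on the class parameters and on uniform bounds for the given vectors. They never depend on the dimension, the precision $n$ or the degree $k$.

A schedule *executes a map $\Psi$ to precision $n$* if, on every problem, it sends each $x$ with $\|x\|\le2^n$ to within $2^{-n}$ of $\Psi(x)$.

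A uniformly bounded vector $y$ has *cost $c$* if, for all $n\ge1$ and $|\alpha|\le2^n$, some capped schedule of at most $cn$ steps executes $\tau_{\alpha y}$ to precision $n$. The zero vector has cost zero.

**Lemma 2.** Let $\Psi=\Psi_m\circ\dots\circ\Psi_1$, $n\ge1$ and $\Lambda\ge\max(m,2^n)$. Suppose every composition of consecutive factors is $\Lambda$-Lipschitz. Suppose also that all exact intermediate points have norm at most $\Lambda$ when $\|x\|\le2^n$. Then executing each factor to precision $3\log_2\Lambda$ executes $\Psi$ to precision $n$.

*Proof.* By induction and telescoping, the error after $j$ factors is at most $j\Lambda\cdot\Lambda^{-3}\le\Lambda^{-1}$. The next input has norm at most $\Lambda+1\le\Lambda^3$, so the next approximation guarantee applies. ∎

In particular, a fixed linear combination of vectors with costs $c_1,\dots,c_m$ has cost $C\sum_jc_j$, where $C$ also depends on the combination.

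**Lemma 3.** Assume (A.1)–(A.2), and let $y$ have cost $c$.

(a) Each $\nabla f_i(y)$ has cost $C(c+1)$.

(b) If $H_i$ is $M$-Lipschitz and $0<\eta\le1/L$, then a capped schedule of at most $C(c+1)n$ steps executes the linear map $I-\eta H_i(y)$ to precision $n$.

*Proof.* (a) The case $\alpha=0$ needs no steps. Otherwise put $\delta=-\operatorname{sign}(\alpha)2^{-C_0n}$ and $\eta=-\alpha\delta>0$. Then

$$S_{1/\delta}\circ\tau_{-y}\circ E_{i,\eta}\circ\tau_y\circ S_\delta(x)=x+\alpha\nabla f_i(y+\delta x).$$

For $\|x\|\le2^n$, this differs from $x+\alpha\nabla f_i(y)$ by at most $L2^{2n}|\delta|$. Choose $C_0$ so that this error is at most $2^{-n-1}$ and $\eta\le1/L$.

Apply Lemma 2 with precision $n+1$ and $\Lambda=2^{Cn}$. The two translations take at most $Ccn$ steps. The dilations and the gradient step are exact, and take at most $Cn$ steps by Lemma 1.

(b) With $\delta=2^{-C_0n}$, the composition

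$$S_{1/\delta}\circ\tau_{-y}\circ\tau_{\eta\nabla f_i(y)}\circ E_{i,\eta}\circ\tau_y\circ S_\delta$$

sends $x$ to

$$x-\eta\,\frac{\nabla f_i(y+\delta x)-\nabla f_i(y)}\delta.$$

This is within $\eta M\delta\|x\|^2/2$ of $(I-\eta H_i(y))x$. Choose $C_0$ to make that error at most $2^{-n-1}$, and apply part (a) and Lemma 2 as before. ∎

**Proof of Theorem 3.** By (A.1) and the bound on the gradients at $z$, the finitely many vectors $y_k$ are bounded uniformly over the class. Lemma 3(a) shows inductively that each has finite cost. Apply $S_0$, and then execute $\tau_{y_m}$ to precision $\log_2(2/\epsilon)$. ∎

The next lemma applies $k$ iterations of a linear solver at a cost polynomial in $k$.

**Lemma 4.** Assume (A.1)–(A.3). Let $y$ have cost $c$, and put $p(h)=(1-R_{k,\mu/2}(h))/h$. Then

$$y'=y-p(H(y))\nabla f(y)$$

has cost $Ck^3(c+1)$.

*Proof.* Put $g=\nabla f(y)$, which has cost $C(c+1)$. Fix $n\ge1$ and $|\alpha|\le2^n$. Let $s=2^{-C_0(k+n)}$, and define

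$$K=\Big(I-\frac sNH_N(y)\Big)\cdots\Big(I-\frac sNH_1(y)\Big),$$
$$p\Big(\frac{1-\omega}s\Big)=\sum_{j<k}\gamma_j\omega^j.$$

By Horner's rule, the composition

$$\tau_{\alpha y}\circ\tau_{-\alpha\gamma_0g}\circ K\circ\tau_{-\alpha\gamma_1g}\circ\dots\circ K\circ\tau_{-\alpha\gamma_{k-1}g}$$

sends $x$ to

$$K^{k-1}x+\alpha y-\alpha\,p\big((I-K)/s\big)g.\tag{8}$$

For large $C_0$ we have $ksL\le1$. Expanding the products gives

$$\|(I-K)/s-H(y)\|\le sL^2,\qquad\|K^{k-1}-I\|\le2ksL.$$

By (4), the absolute values of the coefficients of $p$ sum to at most $2^{Ck}$. Hence $p$ is $2^{Ck}$-Lipschitz on matrices of norm at most $2L$. For $\|x\|\le2^n$, expression (8) is therefore within $2^{n+Ck}s$ of $x+\alpha y'$. Choose $C_0$ to make this at most $2^{-n-1}$.

Furthermore, $|\gamma_j|\le2^{Ck}(2/s)^k\le2^{Ck^2n}$. The composition has at most $k(N+1)+1$ factors, each a translation or a map from Lemma 3(b). Every run of consecutive factors has Lipschitz constant at most $e^{ksL}\le e$.

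Lemma 2 thus applies with precision $n+1$ and $\Lambda=2^{Ck^2n}$, chosen also to bound all translation coefficients. Each factor takes at most $C(c+1)k^2n$ steps. Summing over the factors proves the claim. ∎

**Proof of Theorem 4.** Put $r=\mu/(4M)$ and $\epsilon_j=2^{-2^j}$. Let $y^{(0)}$ be the output of the given linear method. It has finite cost $c_0$, and $\|y^{(0)}-x^*\|\le r\epsilon_0$. Obtain $y^{(j+1)}$ from $y^{(j)}$ as in Lemma 4, with degree $k_j=\lceil2^{j+1}\sqrt\kappa\rceil$.

Suppose $y=y^{(j)}$ satisfies $\|y-x^*\|\le r\epsilon_j$. Then $H(y)$ has spectrum in $[\mu/2,L]$. Writing $R=R_{k_j,\mu/2}$, we obtain

$$\|R(H(y))\|\le2e^{-2k_j/\sqrt{2\kappa}}\le\epsilon_j/2,\qquad\|p(H(y))\|\le4/\mu.$$

Taylor's formula gives $\nabla f(y)=H(y)(y-x^*)+\xi$ with $\|\xi\|\le M\|y-x^*\|^2/2$. Therefore

$$\begin{aligned}\|y^{(j+1)}-x^*\|&=\|R(H(y))(y-x^*)-p(H(y))\xi\|\\&\le\tfrac12r\epsilon_j^2+\tfrac{2M}\mu r^2\epsilon_j^2=r\epsilon_{j+1}.\end{aligned}$$

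All the $y^{(j)}$ share one uniform bound, so Lemma 4 applies with the same constant at every stage. Their costs satisfy $c_{j+1}+1\le C\,8^j(c_j+1)$. Hence $c_J\le2^{3J^2/2+C(J+1)}$.

Choose $J=\log_2\log_2(1/\epsilon)+O(1)$ with $r\epsilon_J\le\epsilon/2$. Apply $S_0$ and execute $\tau_{y^{(J)}}$ to precision $\log_2(2/\epsilon)$. The final error is at most $\epsilon$, and the number of steps is at most

$$2+c_J\log_2(2/\epsilon)\le\exp\big(C(\log\log(1/\epsilon))^2\big).\qquad∎$$

### A.2 Proofs for Section 5

**Proof of Theorem 5.** Again take $z=0$.

*Step 1: the learning rates are positive.* By (4), $|R(h)|>1$ for every complex $h$ with $|h|>2L$. Hence all $k-1$ roots $\omega$ of $\beta$ satisfy

$$|\omega-1|\le2sL\le1/(8k^2).$$

Their $l$-th elementary symmetric function is real. It differs from $\binom{k-1}l$ by a relative amount at most $(1+1/(8k^2))^k-1<1/2$. The coefficients of $\beta$ therefore alternate strictly in sign, and $-3k\le\theta_j<0$ for $j<k$.

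Since $k$ is even and $1/s>2L$, we have $1<R(1/s)\le(s\mu)^{-k}$. Thus

$$-(s\mu)^{-k}\le\theta_k=1-R(1/s)<0.$$

By Lemma 1, each dilation takes two steps. This gives $T=k(N+2)+2$.

*Step 2: one pass.* Put $c=-\nabla f(0)=Hx^*$, so that $\|x^*\|\le G/\mu$. A pass is an affine map $x\mapsto Kx+sc_s$. Write $K=I-sH_s$. Expanding the product of its $N$ steps gives

$$\|H_s-H\|\le\frac{e^{sL}-1-sL}s\le sL^2\le\frac\mu2,$$
$$\|c_s-c\|\le(e^{sL}-1)G\le2sLG.$$

In particular, $\|H_s^{-1}\|\le2/\mu$. The fixed point $\bar x=H_s^{-1}c_s$ of the pass satisfies

$$\|\bar x-x^*\|\le\frac2\mu\Big(2sLG+sL^2\frac G\mu\Big)\le4\kappa sL\frac G\mu\le\frac{q^kG}{2\mu}.\tag{9}$$

It follows that $\|\bar x\|\le3G/(2\mu)$.

*Step 3: the output.* After $S_0$ the iterate is zero, and round $j$ applies $x\mapsto\theta_j(Kx+sc_s)$. We have $\theta_k\cdots\theta_{k-j}=\beta_j$ and $sc_s=(I-K)\bar x$. Thus (5) gives

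$$x_T=\beta(K)(I-K)\bar x=\bar x-R(H_s)\bar x.\tag{10}$$

*Step 4: the residual.* The matrix $H_s$ need not be symmetric, so we compare it with $H$. Set

$$X=\frac{(L+\mu)I-2H_s}{L-\mu},\qquad X_0=\frac{(L+\mu)I-2H}{L-\mu},\qquad\Delta=X-X_0.$$

Then $X_0$ is symmetric, $\|X_0\|\le1$, and $\|\Delta\|\le4sL\le1/(4k^2)$. Solving the three-term recurrence for the difference gives, for $j\ge1$,

$$\mathcal T_j(X)-\mathcal T_j(X_0)=\mathcal U_{j-1}(X_0)\Delta+2\sum_{l=1}^{j-1}\mathcal U_{j-1-l}(X_0)\,\Delta\,\mathcal T_l(X).$$

Recall that $\|\mathcal U_l(X_0)\|\le l+1$. If $\|\mathcal T_l(X)\|\le2$ for all $l<j\le k$, the right side has norm at most $2j^2\|\Delta\|\le1/2$. Induction yields $\|\mathcal T_k(X)\|\le2$, and hence $\|R(H_s)\|\le4q^k$.

Combining this with (9) and (10),

$$\|x_T-x^*\|\le\big(\tfrac12+6\big)q^kG/\mu.$$

*Step 5: the cap.* Take the least even $k\ge2$ with $7q^k\le\epsilon$. Then $k=O(\sqrt\kappa\log(1/\epsilon))$. Since $\kappa\ge2$, we also have $q^k=\Omega(\epsilon)$, so $\log(1/(s\mu))=O(\log(\kappa/\epsilon))$.

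Use the capped form of Lemma 1 for every dilation, which leaves the output unchanged. By Step 1, the dilations together take

$$O\big(k\log k+k\log(1/(s\mu))\big)=O(k\log(\kappa/\epsilon))$$

steps. The passes take $kN$ steps and are already capped. ∎

**Proof of Theorem 6.** Consider the block for row $i$, started at $x$. Put $v=a_i/\|a_i\|$ and $B=1+\|x-x^*\|$. Implied constants depend only on the data.

A step on $f_i$ with learning rate $t/\|a_i\|^2$ multiplies the signed distance to the hyperplane $a_i^\top x=b_i$ by $1-t$. It leaves the component orthogonal to $v$ unchanged. The first step therefore projects $x$ to a point $x'$ on this hyperplane.

The pass then moves $x'$ by

$$e=-s\nabla f(x')+O(s^2B).$$

The last two steps multiply the signed distance by $1/(sh_i)$. The block ends at

$$x'+(I-vv^\top)e+\frac{vv^\top e}{sh_i}=x'-\frac{v^\top\nabla f(x')}{h_i}\,v+O(sB).$$

The leading term is the exact minimizer of $f$ on the line $x'+\mathbb Rv=x+\mathbb Rv$. Its error is the $H$-orthogonal projection of $x-x^*$ onto the $H$-orthogonal complement of $v$.

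The product of these projections over a sweep has $H$-operator norm $\rho<1$. Indeed, a vector whose norm is preserved must be fixed by every projection. It is then $H$-orthogonal to a spanning set, and hence zero. Adding the $O(sB)$ errors of the finitely many blocks proves the stated inequality.

For geometrically decreasing $s$, that inequality gives linear convergence of the sweep endpoints. Every iterate within a block is within $O(B)$ of $x^*$, so the whole trajectory is bounded. ∎
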